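# The Sketching Complexity of $k$-means Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A random projection summarizes $n$ points by $O(\log(k/\varepsilon)/\varepsilon^2)$ numbers each, and a $(1+\varepsilon)$-approximate $k$-means partition can be recovered from this summary. We ask how small any linear summary with this property can be. For $k\le 1/\varepsilon$ and sufficiently large inputs, we prove that the answer is $\Theta(k/\varepsilon)$ numbers per point, so the factor $1/\varepsilon^2$ is avoidable. For larger $k$, we prove that $\Omega(1/\varepsilon^2)$ numbers per point are necessary. This closes, up to logarithms, the gap between the known upper and lower bounds for $k$-means in turnstile streams.

More generally, if $K$ clusters may be returned, where $\max\{k,\varepsilon k^2\}\le K\le k^2$, the answer is $\Theta((k^2/K+\log k)/\varepsilon)$. For $K=k^2$ it is attained by an ordinary random sign projection into $O(\log k/\varepsilon)$ dimensions. No separation of the clusters is assumed.

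## 1 Introduction

Let the rows of $A\in\mathbb R^{n\times d}$ be a set of points. Boutsidis, Zouzias and Drineas [3] showed that a $(2+\varepsilon)$-approximate $k$-means partition can be found from $AR$, where $R$ is a random sign matrix with $t=O(k/\varepsilon^2)$ columns. Cohen et al. [5] improved the accuracy to $1+\varepsilon$. Becchetti et al. [2] and Makarychev, Makarychev and Razenshteyn [11] reduced the dimension, the latter to $t=O(\log(k/\varepsilon)/\varepsilon^2)$.

The matrix $AR$ is a *linear sketch*: a linear function of $A$ that is chosen without looking at $A$. It can therefore be maintained while the entries of $A$ are updated (a *turnstile stream*), or added up over servers that hold parts of $A$. This paper asks for the smallest linear sketch from which the points can be clustered. Dexter, Drineas, Woodruff and Yasuda [6] studied the streaming form of the question. They obtained an upper bound of $\tilde O(n/\varepsilon^2)$ and a lower bound of $\tilde\Omega(n/\varepsilon)$, with a further $\tilde\Theta(dk/\varepsilon)$ when the centers are also required.

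The projections of [2, 5, 11] preserve the cost of every partition. The requirement in [3] is weaker, since only one good partition has to be recovered. We show that this requirement can be met at a lower price. Table 1 summarizes the results.

| Year | Ref. | Description | Clusters | Numbers per point | Accuracy |
|---|---|---|---|---|---|
| 2010 | [3] | projection | $k$ | $O(k/\varepsilon^2)$ | $2+\varepsilon$ |
| 2015 | [5] | projection | $k$ | $O(k/\varepsilon^2)$ | $1+\varepsilon$ |
| 2019 | [11] | projection | $k$ | $O(\log(k/\varepsilon)/\varepsilon^2)$ | $1+\varepsilon$ |
| 2023 | [6] | lower bound, in bits | $k$ | $\tilde\Omega(1/\varepsilon)$ | $1+\varepsilon$ |
| 2027 | Thm. 2 | linear sketch | $k$ | $O(k/\varepsilon)$ | $1+\varepsilon$ |
| 2027 | Thm. 2 | lower bound | $k$ | $\Omega(\min\{k/\varepsilon,1/\varepsilon^2\})$ | $1+\varepsilon$ |
| 2027 | Thm. 9 | projection | $k+1$ | $O(k^2\log k/\varepsilon)$ | $1+\varepsilon$ |
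| 2027 | Thms. 2, 9 | projection, optimal | $k^2$ | $\Theta(\log k/\varepsilon)$ | $1+\varepsilon$ |

*Table 1: Sketches for $k$-means. Accuracy is always measured against the best partition into $k$ clusters.*

In comparison with earlier work:

*(i)* For $k\le1/\varepsilon$ we give a sketch of size $O(nk/\varepsilon)$ and prove it optimal. The SVD also reaches dimension $O(k/\varepsilon)$ [5], but it depends on the data and is not a linear sketch.

*(ii)* For $k\ge1/\varepsilon$ we raise the lower bound from $n/\varepsilon$ to $n/\varepsilon^2$. In this range random projection is within a factor $O(\log k)$ of the best linear sketch.

*(iii)* We determine the value of extra clusters. With one extra cluster, the dimension of a plain random projection already becomes linear in $1/\varepsilon$.

The main observation is that an optimal clustering cannot have many points near the boundary between two clusters (Lemma 3). As a result, noise of size $\sigma$ on the points raises the cost by a term of order $\sigma^2$, with no term of order $\sigma$.

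Several ideas come from elsewhere. Conditions on the mass near cluster boundaries appear as hypotheses in the statistics of $k$-means [8, 12]. We derive ours from optimality, by a many-point version of the exchange step in Hartigan's method [14]. Our use of extra clusters adapts the star estimator of Audibert [1] and its analysis in [9]. Enumeration of Voronoi partitions goes back to [7]. Price and Woodruff [13] found a related contrast between $1/\varepsilon$ and $1/\varepsilon^2$ in sparse recovery, and Lemma 8 follows their Gaussian channel method.

## 2 Preliminaries

A *$K$-partition* divides the $n$ rows into at most $K$ nonempty clusters. We identify it with the orthogonal projector $P\in\mathbb R^{n\times n}$ that replaces each row by the mean of its cluster.

**Definition 1** (The $k$-means problem). The cost of a partition is $F(A,P)=\|A-PA\|_F^2$. The least cost of a $k$-partition is $\mathrm{OPT}(A)$, and $P_*$ denotes a $k$-partition attaining it.

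**Definition 2** (Sketching complexity). A *sketch of size $m$* consists of a random linear map $S:\mathbb R^{n\times d}\to\mathbb R^m$ and a decoder that receives $S$ and $S(A)$. It is *$(K,\varepsilon)$-accurate* if, for every $A$, the decoder returns with probability at least $0.9$ a $K$-partition $P$ such that
$$F(A,P)\le(1+\varepsilon)\,\mathrm{OPT}(A).$$
The least size of such a sketch is denoted by $m^*$.

### 2.1 Notation

Throughout, $k\ge2$ and $\varepsilon\in(0,1/4)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\log$ is to base two. Row $a$ of a matrix $E$ is $E_a$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

A $d\times t$ *sign matrix* has independent uniform entries $\pm1/\sqrt t$. A *sign sketch of size $m$* lists the entries of its argument as one row vector and multiplies it by a sign matrix with $m$ columns. The adjoint of a sign sketch $S$ is $S^*$.

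We will use the following identity twice. If $A=H+E$ and $W=(I-P)H$, then
$$F(A,P)=\|E\|_F^2+\|W\|_F^2+2\langle W,E\rangle-\|PE\|_F^2. \tag{1}$$

### 2.2 Random projections

The next lemma collects the known results that we need.

**Lemma 1.** *Let $R$ be a $d\times t$ sign matrix.*

1. *Inner products (Bernstein's inequality, see [15]). For unit vectors $u,v$ and $\lambda>0$,*
$$\mathbb P\big(|\langle uR,vR\rangle-\langle u,v\rangle|\ge\lambda\big)\le2e^{-ct\min\{\lambda,\lambda^2\}}.$$
*Hence this error has fourth moment $O(1/t^2)$. If $\log(2N)=O(t)$, the largest of $N$ such errors has second moment $O(\log(2N)/t)$.*

2. *Sets [10]. Let $V\subset\mathbb R^d$ lie in the ball of radius $r$ about the origin, and let $w(V)=\mathbb E\sup_{v\in V}|\langle g,v\rangle|$ for a standard Gaussian vector $g$. For $u\ge1$, with probability at least $1-2e^{-u^2}$,*
$$\sup_{v\in V}\big|\|vR\|-\|v\|\big|\le C\,(w(V)+ur)/\sqrt t .$$

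3. *Partitions [11]. Fix $A$ and let $t\ge C\log(k/\varepsilon)/\varepsilon^2$. With probability at least $0.99$, every $k$-partition satisfies $|F(AR,P)-F(A,P)|\le\varepsilon F(A,P)$.*

By the second statement and a union bound, $t=O((D+\log N)/\varepsilon^2)$ columns preserve all norms in $N$ given subspaces of dimension $D$ to within $1\pm\varepsilon$, with probability at least $0.99$.

## 3 A sketching algorithm for $k$-means

Let $k\le K\le k^2$ and $q=\lfloor K/k\rfloor-1$. A *rule* consists of centers $c_1,\dots,c_k\in\mathbb R^t$ and a set of at most $q$ indices, called *hubs*. It gives a point $y$ the label $(j,l)$, defined as follows. The center $c_j$ is nearest to $y$. The index $l$ is either $j$ or a hub, and it minimizes
$$\Big\|y-\frac{c_j+c_l}{2}\Big\|^2+\frac{\|c_j-c_l\|^2}{16}. \tag{2}$$
Ties go to the smallest index. A rule uses at most $k(q+1)\le K$ labels. When $K<2k$ there are no hubs, and a rule is a Voronoi partition.

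> **Algorithm 1.**
>
> **Sketch.** Let $B=AR$, where $R$ is a sign matrix with $t=O(\log(k/\varepsilon)/\varepsilon^2)$ columns. The matrix $B$ is not stored. Using independent randomness, store:
>
> - $BR_0$, where $R_0$ is a sign matrix with $O(\log k)$ columns;
> - sign sketches $S_1(B),S_2(B),S_3(B)$ of sizes
> $$m_1=O(kt),\qquad m_2=O\Big(\frac n\varepsilon\Big(\frac{k^2}K+\log k\Big)\Big),\qquad m_3=O\Big(\frac{k^3t\log n}{\varepsilon^2}\Big).$$
>
> **Decoder.**
>
> 1. Compute a constant-factor approximate $k$-partition $P_0$ of $BR_0$.
> 2. Let $M$ minimize $\|S_1(B-M)\|$ subject to $P_0M=M$.
> 3. Form $\tilde B=M+S_2^*S_2(B-M)$.
> 4. Among the partitions that rules induce on the rows of $\tilde B$, return a $P$ that minimizes $\min_{M'=PM'}\|S_3(B-M')\|$.

Step 1 is the algorithm of [3], run at constant accuracy. Step 3 produces a noisy copy of $B$. Step 4 compares unrelated partitions to within $1+\varepsilon$. The sketch needed for this comparison grows only logarithmically with $n$.

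### 3.1 Size and running time analysis

A rule labels a point according to its hubs and the outcomes of at most $2k^3$ affine inequalities. One such inequality splits $n$ points of $\mathbb R^t$ in at most $(n+1)^{t+1}$ ways. Step 4 therefore has at most
$$2^k(n+1)^{2k^3(t+1)} \tag{3}$$
candidates. By running over the hubs and the splits, one can list in time $n^{O(k^3t)}$ a family of $K$-partitions that contains all candidates and obeys the same bound. Our analysis applies equally to this larger family, so the decoder takes polynomial time for fixed $k$ and $\varepsilon$.

If $n\ge(k/\varepsilon)^4$, then $m_1+m_3=O(n^{3/4}\log^2n/\varepsilon)$, and the whole sketch has size $O(m_2)$. If the entries of $A$ are polynomially bounded integers, then each stored number is, up to a fixed scaling, an integer of $O(\log(nd))$ bits.

## 4 Main Theorem

**Theorem 2.** *Let $2\le k\le K\le k^2$, $\varepsilon\in(0,1/4)$ and $n,d\ge(k/\varepsilon)^4$.*

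*(a) If $K\ge\varepsilon k^2$, then*
$$m^*=\Theta\Big(\frac n\varepsilon\Big(\frac{k^2}{K}+\log k\Big)\Big),$$
*and Algorithm 1 attains this bound. In particular, $m^*=\Theta(nk/\varepsilon)$ when $K=k\le1/\varepsilon$.*

*(b) If $K\le\varepsilon k^2$, then*
$$c\,n\Big(\frac1{\varepsilon^2}+\frac{\log k}{\varepsilon}\Big)\le m^*\le C\,\frac{n\log k}{\varepsilon^2}.$$

*(c) Put $\rho=\min\{k^2/K,1/\varepsilon\}$ and suppose that $\rho\ge C\log k$. Every one-pass turnstile algorithm, linear or not, with the guarantee of Definition 2 uses $\Omega(n\rho/\varepsilon)$ bits. This holds even if its random bits are free.*

For $K=k$ and polynomially bounded integer entries, the streaming complexity in the setting of (c) is thus $n\min\{k/\varepsilon,1/\varepsilon^2\}$, up to logarithmic factors. Centers for the returned partition can be obtained from an independent regression sketch of size $O(dk/\varepsilon)$ [4, 6].

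### 4.1 Optimal clusterings are stable under noise

Fix a point set $B$ and an optimal $k$-partition of it, with clusters $T_i$, sizes $n_i$ and means $c_i$. For $x\in T_i$ and $c_j\ne c_i$, put
$$D_{ij}=\|c_i-c_j\|,\qquad u_j(x)=\frac{\|x-c_j\|^2-\|x-c_i\|^2}{2D_{ij}}.$$
Thus $u_j(x)$ is the signed distance from $x$ to the hyperplane bisecting $c_i$ and $c_j$.

**Lemma 3.** *For every $r\ge0$, at most $32\,r\,n_i/D_{ij}$ points $x\in T_i$ have $u_j(x)\le r$.*

*Proof.* Write $D=D_{ij}$ and $v=(c_j-c_i)/D$. Let $U$ be the set of these points. We may assume that $r<D/4$ and $U\neq\emptyset$. Every $x\in U$ satisfies
$$\langle x-c_i,v\rangle=D/2-u_j(x)\ge D/4 .$$
Since $c_i$ is the mean of $T_i$, it follows that $U\ne T_i$.

Reassign $U$ to the center $c_j$. This raises the cost by at most $2Dr|U|$. Then move $c_i$ to the mean of $T_i\setminus U$. This lowers the cost by
$$\frac{\|\sum_{x\in U}(x-c_i)\|^2}{n_i-|U|}\ \ge\ \frac{|U|^2D^2}{16\,n_i}.$$
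By optimality the decrease is at most the increase, which gives the claim. $\square$

Taking $r=0$ shows that every $u_j(x)$ is positive.

Now suppose that each point $x$ is observed as $x+\xi_x$. We say that the noise has *level $\sigma$* if, for every point $x$, every unit vector $v$, and every nonempty set $V$ of at most $k^2$ unit vectors,
$$\mathbb E\langle\xi_x,v\rangle^4\le\sigma^4,\qquad \mathbb E\max_{v\in V}\langle\xi_x,v\rangle^2\le\sigma^2\log(2|V|). \tag{4}$$
No independence is required.

**Lemma 4.** *Let the noise have level $\sigma$, and assign each $x$ to the center nearest to $x+\xi_x$. The resulting partition $P$ satisfies*
$$\mathbb E\,F(B,P)\le\mathrm{OPT}(B)+96\,kn\sigma^2 .$$

*Proof.* It suffices to bound the cost with the centers $c_j$ held fixed. A point $x\in T_i$ can be assigned to $c_j\neq c_i$ only if $\langle\xi_x,c_j-c_i\rangle\ge D_{ij}u_j(x)$. By (4), this has probability at most $\min\{1,\sigma^4/u_j(x)^4\}$. It raises the cost by $2D_{ij}u_j(x)$. The expected increase due to the pair $(i,j)$ is therefore at most
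$$2D_{ij}\sum_{x\in T_i}\varphi(u_j(x)),\qquad\text{where }\varphi(u)=\min\{\sigma,\sigma^4/u^3\}.$$
By Lemma 3, the $l$-th smallest value of $u_j$ on $T_i$ is at least $lD_{ij}/(32n_i)$. Since $\varphi$ is non-increasing, the last expression is at most
$$2D_{ij}\cdot\frac{32n_i}{D_{ij}}\int_0^\infty\varphi(u)\,du=96\,n_i\sigma^2 .$$
Summing over $i$ and $j$ finishes the proof. $\square$

Hubs reduce the factor $k$. A point that is about equally far from two centers is much closer to their midpoint, and this gain pays for the errors.

**Lemma 5.** *Let $K\ge2k$ and let the noise have level $\sigma$. With probability at least $0.99$, some rule applied to the points $x+\xi_x$ gives a partition $P$ with*
$$F(B,P)\le\mathrm{OPT}(B)+Cn\sigma^2\,(k^2/K+\log k).$$

*Proof.* Use the optimal centers, repeating some if there are fewer than $k$. Draw $q$ hubs uniformly and independently, and note that $K/(3k)\le q<k$. Serve the label $(j,l)$ by the center $(c_j+c_l)/2$.

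Fix a point $x$ and its noise $\xi$. For the analysis of this point, number the centers by increasing distance from $x$, and put $e_l=\|x-c_l\|^2-\|x-c_1\|^2$. Let $c_j$ be the center nearest to $x+\xi$, and let $D_l=\|c_l-c_j\|$. Let $\Lambda$ be the largest value of $|\langle\xi,v\rangle|$ over the normalized differences $v$ of distinct centers. Empty maxima are zero.

*The gain from the hubs.* We have
$$\Big\|x-\frac{c_j+c_l}2\Big\|^2-\|x-c_j\|^2=\frac{e_l-e_j}2-\frac{D_l^2}4 .$$
Replacing $x$ by $x+\xi$ changes the left side by at most $\Lambda D_l\le D_l^2/16+4\Lambda^2$. Compare the minimizer of (2) with any admissible $l\le j$. This shows that the cost of $x$ exceeds its optimal cost by at most $e_j-D_l^2/8+8\Lambda^2$.

Let $\gamma$ be the expectation, over the hubs, of $\max\{D_l^2: l\le j,\ l\text{ a hub}\}$. Averaged over the hubs, the excess cost of $x$ is at most
$$e_j-\gamma/8+8\Lambda^2. \tag{5}$$

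*The loss from the noise.* Define $p$ by $2^p\le k/q<2^{p+1}$. For $0\le i\le p$, let $l_i$ minimize $D_l$ over $l\le2^i$, and let $r_i=D_{l_i}$. If $j\le 2^i$, then $r_i=0$. Otherwise every $l\le2^i$ has $l<j$ and $D_l\ge r_i$, and one of these indices is a hub with probability at least $q2^i/(2k)$. In both cases
$$r_i^2\le\frac{2k\gamma}{q\,2^i},\qquad\text{and in particular } r_p^2\le4\gamma .$$

Define $\Lambda_i$ like $\Lambda$, using only the first $2^i$ centers. The choice of $j$ gives $e_j\le2\langle\xi,c_j-c_1\rangle$. Expand $c_j-c_1$ along the sequence $c_j,c_{l_p},\dots,c_{l_0}=c_1$, and use $\|c_{l_i}-c_{l_{i-1}}\|\le2r_{i-1}$. This gives
$$e_j\le2\Lambda r_p+4\sum_{i=1}^p\Lambda_ir_{i-1}\le C\sqrt\gamma\,Z_x,\qquad Z_x=\Lambda+\sqrt{k/q}\,\sum_{i=1}^p2^{-i/2}\Lambda_i .$$
Maximizing over $\gamma$ shows that (5) is at most $CZ_x^2$.

Thus, for every value of the noise, some choice of hubs has total excess at most $C\sum_xZ_x^2$. By (4) and Minkowski's inequality, $\mathbb EZ_x^2\le C\sigma^2(\log k+k/q)$. Markov's inequality completes the proof. $\square$

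### 4.2 The proof of the upper bounds in Theorem 2

In case (b) we have $k\ge1/\varepsilon$, so Lemma 1(3) gives a sketch of size $O(n\log k/\varepsilon^2)$.

For case (a) we analyze Algorithm 1. Each of the following five statements holds with probability at least $0.99$, conditionally on any outcome of the earlier random choices for which the earlier statements hold.

1. Every $k$-partition and every $K$-partition has the same cost on $A$ and on $B$, up to a factor $1\pm\varepsilon$. This is Lemma 1(3) with $K$ in place of $k$, since $\log K\le2\log k$.

2. $F(B,P_0)\le C\,\mathrm{OPT}(B)$. This is Lemma 1(3) at constant accuracy.

3. $\|B-M\|_F^2\le C\,\mathrm{OPT}(B)$. Indeed, $B$ and the matrices fixed by $P_0$ span a space of dimension at most $kt+1$, on which $S_1$ preserves norms to within $1\pm\frac12$.

4. Some candidate $P$ has $F(B,P)\le(1+\varepsilon)\mathrm{OPT}(B)$. To see this, put $E=B-M$. For any matrix $W$,
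$$\langle W,\tilde B-B\rangle=\langle S_2W,S_2E\rangle-\langle W,E\rangle .$$
Take $W$ to have a single nonzero row. Lemma 1(1) then shows that the rows of $\tilde B-B$ are noise of level $\sigma$, where $\sigma^2=C\,\mathrm{OPT}(B)/m_2$. If $K\ge2k$, apply Lemma 5. If $K<2k$, then $k<2k^2/K$, and we apply Lemma 4 and Markov's inequality to the nonnegative variable $F(B,P)-\mathrm{OPT}(B)$.

5. For every candidate $P$, the quantity minimized in step 4 of the decoder is $(1\pm\varepsilon)\sqrt{F(B,P)}$. The candidates do not depend on $S_3$, their number is bounded by (3), and each involves one subspace of dimension at most $kt+1$.

With probability at least $0.95$, the returned partition therefore has cost at most $(1+C\varepsilon)\mathrm{OPT}(A)$. Running the algorithm with $\varepsilon/C$ gives the claim. $\square$

### 4.3 The proof of the lower bounds in Theorem 2

We give distributions on inputs. By averaging, we may fix the randomness of the algorithm so that it still succeeds with probability at least $0.9$. Unused columns of $A$ are zero. We first bound what can be gained by clustering pure noise.

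**Lemma 6.** *Let $N$ have $n$ rows. In each row, let $s$ prescribed entries be standard Gaussians or uniform signs, all independent, and let the other entries be zero. Then, over $K$-partitions $P$,*
$$\mathbb E\max_P\|PN\|_F^2\le4n\ln K+2Ks .$$

*Proof.* Fix $P$, and let $z$ list the random entries. Then $\|PN\|_F=\|Qz\|$ for a matrix $Q$ with singular values $\sigma_i\le1$ and $\sum\sigma_i^2\le Ks$. With $g$ a standard Gaussian vector,
$$\mathbb Ee^{\|Qz\|^2/4}=\mathbb Ee^{\langle g,Qz\rangle/\sqrt2}\le\mathbb Ee^{\|Q^\top g\|^2/4}=\prod_i(1-\sigma_i^2/2)^{-1/2}\le e^{Ks/2}.$$
Sum over the at most $K^n$ partitions and apply Jensen's inequality. $\square$

The next instance places the points in a grid. Each point may join its row or its column of the grid, and one coordinate of its noise decides which is better. Extra clusters gain little until their number approaches the number of cells.

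**Lemma 7.** *If $\rho\ge C\log k$, then $m^*\ge cn\rho/\varepsilon$, and Theorem 2(c) holds.*

*Proof.* Set
$$h=\lfloor k/2\rfloor,\qquad L=\Big\lfloor\frac{\min\{h^2/K,\,1/\varepsilon\}}{50}\Big\rfloor,\qquad s=\Big\lfloor\frac L{50\varepsilon}\Big\rfloor .$$
Then $L\ge175\ln K$, $L^2\le s\le1/\varepsilon^2$ and $s\ge c\rho/\varepsilon$.

*The instance.* Give each point $a$ a fixed cell $(i(a),j(a))\in[h]^2$, with at most $2n/h^2$ points per cell. Take distinct coordinate vectors $e_{i,\tau}$ and $f_j$, for $i,j\in[h]$ and $\tau\in[s]$. Let $z\in\mathbb R^{n\times s}$ have independent entries. They are standard Gaussians in the case of a linear sketch, and uniform signs in the case of a stream. Choose $\tau\in[s]$ uniformly and independently of $z$. The input is $A=N+H$, where
$$N_a=\sum_{\tau'=1}^sz_{a\tau'}\,e_{i(a),\tau'},\qquad H_a=L\,(e_{i(a),\tau}+f_{j(a)}).$$

*A good partition.* Use the $2h$ centers $Le_{i,\tau}$ and $Lf_j$. Send point $a$ to $Le_{i(a),\tau}$ if $z_{a\tau}>0$, and to $Lf_{j(a)}$ otherwise. With $z^+=\max\{z,0\}$, this gives
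$$\mathrm{OPT}(A)\le\|A\|_F^2-nL^2-2L\sum_az_{a\tau}^+ . \tag{6}$$
Sending every point to $Lf_{j(a)}$ shows also that $\mathbb E\,\mathrm{OPT}(A)\le n(s+L^2)\le2ns$.

*An arbitrary $K$-partition.* The inner product $\langle H_a,H_{a'}\rangle$ is $2L^2$ for two points in the same cell, and at most $L^2$ otherwise. Summing over the clusters $T$ of $P$,
$$\|PH\|_F^2=\sum_T\frac1{|T|}\sum_{a,a'\in T}\langle H_a,H_{a'}\rangle\le nL^2+\frac{2KnL^2}{h^2}.$$
Moreover $\langle PH,N\rangle=L\sum_aw_az_{a\tau}$, where $w_a\in[0,1]$ is the fraction of points $a'$ in the cluster of $a$ with $i(a')=i(a)$. Since $F(A,P)=\|A\|_F^2-\|PA\|_F^2$, a successful output must by (6) satisfy
$$X:=\sum_a\big(z_{a\tau}^+-w_az_{a\tau}\big)\le\frac{\varepsilon\,\mathrm{OPT}(A)}{2L}+\frac{KnL}{h^2}+\frac{\max_P\|PN\|_F^2}{2L}.$$

Each term on the right has expectation at most $0.02n$. For the last one we use Lemma 6 and $n\ge Ks$. We always have $0\le X\le\sum_a|z_{a\tau}|$, so by Cauchy–Schwarz the failures contribute at most $\sqrt{0.1}\,n$ to $\mathbb EX$. Hence $\mathbb EX\le0.377n$. As $\mathbb Ez^+_{a\tau}\ge0.398$, we conclude that
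$$\mathbb E\sum_aw_az_{a\tau}\ge0.02\,n. \tag{7}$$

*What the sketch knows.* For a linear sketch, let $\mu=S(N)$. For a stream, present $N$ before $H$, and let $\mu$ be the memory state between the two. In both cases the weights $w_a$ are functions of $(\mu,\tau)$. Let $\hat z=\mathbb E[z\mid\mu]$ and $V=\mathbb E\|\hat z\|_F^2$. Since $\tau$ is independent of $z$,
$$\mathbb E\sum_aw_az_{a\tau}=\mathbb E\sum_aw_a\hat z_{a\tau}\le\sqrt{nV/s}.$$
Together with (7), this gives $V\ge0.0004\,ns$.

For a linear sketch of size $m$, $\hat z$ is the orthogonal projection of $z$ onto a subspace of dimension at most $m$. Hence $V\le m$.

For a stream, consider a state of probability $p$ and let $v$ be its value of $\hat z$. By Jensen's inequality,
$$p\,e^{\|v\|^2}\le\mathbb Ee^{\langle v,z\rangle}\le e^{\|v\|^2/2},$$
so $\|v\|^2\le2\ln(1/p)$. Averaging over the states of an $m$-bit memory gives $V\le2m\ln2$.

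In both cases $m=\Omega(ns)$. $\square$

**Lemma 8.** *Under the hypotheses of Theorem 2, $m^*\ge cn\log k/\varepsilon$.*

*Proof.* Let $s=\lceil12/\varepsilon\rceil$, $D=ks$ and $L^2=4000\varepsilon D$. Index $D$ coordinates by $[k]\times[s]$. Choose labels $\ell\in[k]^n$ and $\tau\in[s]$ uniformly and independently. The input is $A=N+H$, where $N$ is an $n\times D$ standard Gaussian matrix and $H_a=Le_{\ell_a,\tau}$. Then $\mathrm{OPT}(A)\le\|N\|_F^2$.

*The output nearly determines the labels.* The matrix $W=(I-P)H$ is supported on the $k$ columns $(j,\tau)$. Let $N_\tau$ be the restriction of $N$ to these columns. Then $2\langle W,N\rangle\ge-\frac12\|W\|_F^2-2\|N_\tau\|_F^2$. By (1), a successful output satisfies
$$\tfrac12\|W\|_F^2\le\varepsilon\|N\|_F^2+2\|N_\tau\|_F^2+\max_P\|PN\|_F^2 .$$
By Lemma 6, the right side has expectation at most
$$\varepsilon nD+2nk+4n\ln K+2KD\le2\varepsilon nD.$$
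So with probability at least $0.8$ we have $\|W\|_F^2\le40\varepsilon nD=nL^2/100$.

A cluster $T$ with label frequencies $\pi_j$ contributes $L^2|T|(1-\sum_j\pi_j^2)\ge L^2|T|(1-\max_j\pi_j)$ to $\|W\|_F^2$. On the above event, therefore, all but $n/100$ points carry the most frequent label of their cluster. This places $\ell$ in a list determined by $P$, of size at most
$$k^K\,2^{0.09n}\,k^{n/100}\le k^{n/5}.$$
Fano's inequality gives $I(\ell;P)\ge0.64\,n\log k-1$ bits.

*The sketch carries little information.* We may assume that $S$, restricted to the $nD$ entries in use, has at most $m$ rows and that they are orthonormal. Then $S(A)$ is $S(H)$ plus standard Gaussian noise. Let $\bar H=\mathbb E[H\mid\tau]$. Given $\tau$, the rows of $H-\bar H$ are independent and centered. After averaging over $\tau$, the covariance matrix of its entries is thus at most $(L^2/D)I$. Comparing with the standard Gaussian centered at $S(\bar H)$, we obtain, in nats,
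$$I(\ell;P)\le I(\ell;S(A)\mid\tau)\le\tfrac12\,\mathbb E\|S(H-\bar H)\|^2\le\frac{mL^2}{2D}=2000\,\varepsilon m .$$
The two estimates of $I(\ell;P)$ prove the lemma. $\square$

If $\rho<C\log k$, the bound of Lemma 8 is already $\Omega(n\rho/\varepsilon)$. Hence $m^*\ge cn(\rho+\log k)/\varepsilon$ in all cases. This completes the proof of Theorem 2.

## 5 Random projections with extra clusters

Algorithm 1 mixes the rows of $A$. When extra clusters are allowed, the projection of [3] also achieves a linear dependence on $1/\varepsilon$, and its decoder is much simpler.

> **Algorithm 2.** The input is $A$, $k$, $\varepsilon$ and a number $1\le b\le k^2$ of extra clusters.
>
> 1. Compute $B=AR$, where $R$ is a sign matrix with $t=\lceil Ck^2\log k/(b\varepsilon)\rceil$ columns.
> 2. Find a $(1+\varepsilon)$-approximate $k$-partition $P_1$ of $B$.
> 3. Among the refinements of $P_1$ with at most $k+b$ clusters, return one, $P_2$, whose cost on $B$ is within $1+\varepsilon$ of the least.

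**Theorem 9.** *With probability at least $0.95$, Algorithm 2 returns a partition with $F(A,P_2)\le(1+C\varepsilon)\,\mathrm{OPT}(A)$.*

For $k+b=k^2$ the dimension is $O(\log k/\varepsilon)$, which by Theorem 2 is optimal among all linear sketches. The proof rests on the following lemma. It shows that the error in comparing a partition with $P_*$ is proportional to their distance.

**Lemma 10.** *Let $K\ge k$, let $B=AR$ for a sign matrix with $t$ columns, and suppose that $\delta=\sqrt{\log K/t}\le c$. With probability at least $0.95$, $F(B,P_*)\le100\,\mathrm{OPT}(A)$, and every $K$-partition with $F(B,P)\le2F(B,P_*)$ satisfies*
$$F(A,P)-F(A,P_*)\le F(B,P)-F(B,P_*)+C\delta\sqrt{\mathrm{OPT}(A)}\;\|(P-P_*)B\|_F .$$

*Proof.* Write $H=P_*A$ and $E=A-H$, so that $\|E\|_F^2=\mathrm{OPT}(A)$. Let $v$ range over the normalized differences of distinct optimal centers, and put
$$\eta_a=\max_v|\langle E_aR,vR\rangle-\langle E_a,v\rangle|.$$
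Each of the following holds with probability at least $0.99$:

- (i) $\|ER\|_F^2\le100\|E\|_F^2$;
- (ii) $|\|vR\|^2-1|\le C\delta$ for all $v$;
- (iii) $\sum_a\eta_a^2\le C\delta^2\|E\|_F^2$;
- (iv) $\|PER\|_F\le\|PE\|_F+C\delta\|E\|_F$ for every $K$-partition $P$.

The first three follow from Lemma 1(1) and Markov's inequality.

To prove (iv), put $y_T=|T|^{-1/2}\sum_{a\in T}E_a$, so that $\|PE\|_F^2=\sum_T\|y_T\|^2$ over the clusters of $P$. For the values $\mu=2^i/K<2$ with $i\ge0$, let
$$V_\mu=\Big\{y_T:\ \sum_{a\in T}\|E_a\|^2\le\mu\|E\|_F^2\Big\}.$$
This set lies in the ball of radius $\sqrt\mu\,\|E\|_F$. For a standard Gaussian vector $g$, write $\langle g,E_a\rangle=\|E_a\|g_a$, where each $g_a$ is standard normal. By Cauchy–Schwarz, every $y\in V_\mu$ satisfies
$$\langle g,y\rangle^2\le2\mu\|E\|_F^2\ln K+\sum_a\|E_a\|^2(g_a^2-2\ln K)^+ .$$
Since $\mathbb E(g_a^2-2\ln K)^+\le2/K$, we get $w(V_\mu)^2\le C\mu\|E\|_F^2\log K$.

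Apply Lemma 1(2) with $u=C\sqrt{\log K}$ and take a union bound over $\mu$. With probability at least $0.99$,
$$\|yR\|\le\|y\|+C\delta\sqrt\mu\,\|E\|_F\qquad\text{for all }\mu\text{ and all }y\in V_\mu .$$
For each cluster of $P$ choose the smallest admissible $\mu$. These values sum to at most $3$, and the triangle inequality gives (iv).

Now let $W=(I-P)H$ and $\Delta=\|(P-P_*)B\|_F$. Since $(P-P_*)B=PER-WR$, and the two terms are orthogonal,
$$\Delta^2=\|WR\|_F^2+\|PER\|_F^2 .$$
Also $\Delta\le\sqrt{F(B,P)}+\sqrt{F(B,P_*)}\le25\|E\|_F$, by (i). Apply (1) to both $A$ and $B$. It suffices to bound each of
$$\|W\|_F^2-\|WR\|_F^2,\qquad\langle W,E\rangle-\langle WR,ER\rangle,\qquad\|PER\|_F^2-\|PE\|_F^2$$
by $C\delta\|E\|_F\Delta$.

For the first, use
$$\|W\|_F^2=\sum_T\frac1{2|T|}\sum_{a,a'\in T}\|H_a-H_{a'}\|^2 .$$
By (ii), the difference is at most $C\delta\|W\|_F^2$, and $\|W\|_F\le2\Delta\le50\|E\|_F$.

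For the second, note that $W_a$ is the average of $H_a-H_{a'}$ over the cluster of $a$. By Cauchy–Schwarz and the last display, the difference is at most $(\sum_a\eta_a^2)^{1/2}\cdot\sqrt2\,\|W\|_F$, and (iii) applies.

The third is at most $2\|PER\|_F\cdot C\delta\|E\|_F$, by (iv). $\square$

### 5.1 The proof of Theorem 9

Let $P_\wedge$ be the common refinement of $P_1$ and $P_*$. Write $f_1,f_2,f_*,f_\wedge$ for the costs of $P_1,P_2,P_*,P_\wedge$ on $B$. Put $\theta=b/k^2$ and $\eta=2\varepsilon f_*$.

The gain $f_1-f_\wedge$ is a sum of at most $k^2$ terms, one for each cluster of $P_\wedge$. Each term is the size of that cluster times the squared distance from its mean to the mean of its parent in $P_1$. Splitting off the $b$ clusters with the largest terms gains at least $\theta(f_1-f_\wedge)$. Steps 2 and 3 therefore give
$$f_*-f_1+\eta\ge0,\qquad f_1-f_2+\eta\ge\theta(f_1-f_\wedge).$$
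Let $G=f_*-f_2+2\eta$ be the sum of the two left sides. Then each of $f_1-f_2$, $f_1-f_\wedge$ and $f_*-f_\wedge$ is at most $G/\theta$.

Whenever $P'$ refines $P$, we have $\|(P'-P)B\|_F^2=F(B,P)-F(B,P')$. The triangle inequality along $P_2,P_1,P_\wedge,P_*$ now yields
$$\|(P_2-P_*)B\|_F\le3\sqrt{G/\theta}.$$
Since $f_2\le f_1\le2f_*$, Lemma 10 applies with $K=k+b$ and gives
$$F(A,P_2)-\mathrm{OPT}(A)\le2\eta-G+C\delta\sqrt{\frac{G\cdot\mathrm{OPT}(A)}\theta}\le2\eta+\frac{C\delta^2}{\theta}\,\mathrm{OPT}(A).$$
Finally, $\eta\le200\,\varepsilon\,\mathrm{OPT}(A)$, and $\delta^2\le\theta\varepsilon$ by the choice of $t$. $\square$

### 5.2 A note on two-level $k$-means, and what remains open

When $k^2$ clusters are allowed, step 3 can simply run a $(1+\varepsilon)$-approximate $k$-means algorithm inside each cluster of $P_1$. The partition $P_\wedge$ is a refinement of this kind, so the proof above applies with $\theta=1$.

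Theorem 2 leaves a gap of at most $O(\log k)$ when $K<\varepsilon k^2$, and we do not know the right dependence on $\log k$ there. The lower bound of Lemma 7 updates points after they have arrived, so it does not apply to streams in which each point arrives once, in full.
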